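\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CoP}{\mathrm{CoP}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{The Cost of Privacy in Asynchronous Learning When the Schedule Depends on the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner trains a model on $n$ records held by $N$ data owners with privacy budgets $\epsilon_1,\dots,\epsilon_N$, using at most $T$ one-on-one exchanges. Analyses of this setting usually assume that the arrival of a response is independent of the privacy noise in it. We ask what privacy costs when a scheduler can read each response and delay it past the deadline. For every fixed, sufficiently smooth and non-degenerate convex loss with a strongly convex regularizer, we determine the optimal cost up to a constant factor. It is $n^{-2}[\sum_i\epsilon_i^{-2}+T^{-1}(\sum_i\epsilon_i^{-2/3})^3]$ under pure differential privacy. In contrast, every protocol that divides its budgets among the responses, as noisy gradient methods with basic composition do, pays at least $n^{-2}(\sum_i\epsilon_i^{-1})^2$ in order, however large $T$ is. With equal budgets, this is $N$ times the cost under independent clocks, and $\Theta(N^2)$ exchanges are necessary and sufficient to remove the factor. In the optimal protocol, each owner's weight in the model follows a private random walk, designed so that the learner's error is a martingale with small steps.
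\end{abstract}

\begin{IEEEkeywords}
Machine learning; Differential privacy; Asynchronous; Selection bias; Martingales.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{B}{anks}, hospitals, and personal devices hold records that are worth more together than apart, yet cannot be pooled. Differential privacy (DP)~\cite{dmns} lets them contribute to a common machine learning (ML) model by sending noisy messages to a learner that they do not trust. These data owners are seldom online together. The learner deals with them one at a time, and must often produce a model before it has heard from all of them.

Farokhi, Wu, Smith, and Kaafar~\cite{fwsk} study this problem for $N$ owners with $n$ records in total, privacy budgets $\epsilon_i$, and a horizon of $T$ exchanges. They model availability by independent Poisson clocks. Their bound on the cost of privacy, meaning the fitness lost relative to non-private training, is governed by
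\begin{equation}\label{eq:squares}
\frac1{n^2}\sum_{i=1}^N\frac1{\epsilon_i^2}.
\end{equation}
The noise scales $1/\epsilon_i$ add in squares because the noises that reach the learner are centred. This relies on the arrival of a response having nothing to do with its value. That fails if large values take longer to sample, if a gateway discards implausible values, or if an owner goes silent on seeing a response that it dislikes. Suppose, for example, that each owner reports a count with standard Laplace noise. If each report is lost with probability $1/2$, the total delivered noise has second moment $N$. If the reports with negative noise are the ones lost, it has second moment $N(N+3)/4$.

In this paper, we ask whether the cost~\eqref{eq:squares} can be kept when the schedule depends on the responses. We replace the clocks by the strong scheduler of distributed computing, which reads messages before deciding whether to deliver them. It cannot alter messages or foresee future coin tosses. As in~\cite{fwsk}, the learner is honest but curious, and no cryptography is used. We compare the learner's model with the non-private model trained on the same owners, so the loss of an absent owner's data is not charged to privacy.

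We prove that the optimal cost of privacy for smooth convex losses is of order
\begin{equation}\label{eq:main}
\frac1{n^2}\Bigg[\sum_{i=1}^N\frac1{\epsilon_i^2}+\frac1T\Bigg(\sum_{i=1}^N\frac1{\epsilon_i^{2/3}}\Bigg)^{3}\Bigg],
\end{equation}
when $T\ge2N$, $\epsilon_i\le1$, and owner $i$ has at least $1/\epsilon_i$ records. The lower bound covers all interactive protocols. The constants depend on the learning problem, including its dimension, but not on $N$, $T$, the budgets, or the sizes of the datasets. Enough communication therefore restores~\eqref{eq:squares}. We also prove that this is impossible if privacy is certified by adding up the budgets of single responses, as in~\cite{fwsk}. The best such protocol has cost of order $n^{-2}(\sum_i1/\epsilon_i)^2$, however long the horizon. To our knowledge, this question has not been studied before.

\section{Related Work}
\textit{Private ML with Several Owners}: Bassily, Smith, and Thakurta~\cite{bst} give nearly matching bounds for a trusted curator. Wu et al.~\cite{wfsk} treat several owners in synchronous rounds. Near-optimal rates without a trusted server are known under approximate DP~\cite{lr,glzw}, and minimax rates with unequal budgets are known for regression~\cite{ccv}. In these studies, \textit{participation does not depend on the realized noise}.

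\textit{Dropouts and Manipulation}: Del Pozzo et al.~\cite{ddgrt} counter the under-representation of slow clients in asynchronous private learning. Sabater, Bellet, and Ramon~\cite{sbr} observe that users may drop out on purpose to bias an average. The protocol in~\cite{inca} injects each private value in portions to limit the damage from dropouts, and our weights play a similar role. Cheu, Smith, and Ullman~\cite{csu} show that a party who forges messages in a non-interactive locally private protocol can shift a count by order $1/\epsilon$. We find an effect of that order from delays alone, and show how to remove it. These works \textit{do not determine how the effect of selective delivery depends on the amount of communication}.

\textit{Coin Flipping and Gradual Release}: Cleve and Impagliazzo~\cite{ci} use martingales to show that a party who may abort can bias an $R$-round coin toss by order $1/\sqrt R$; see also~\cite{kmm}. Revealing an outcome in small steps is the classical defence, and a threshold of $N^2$ steps also occurs in asynchronous consensus~\cite{aspnes,ac}. We borrow both the martingale viewpoint and this defence. Those results concern \textit{a public coin with no private inputs}. Gradual release in the DP literature~\cite{khp} serves a different purpose, namely relaxing a budget over time. Joseph et al.~\cite{jmnr} show that locally private protocols can gain power when the budgets of single responses sum to more than the overall budget. Our setting gives another such separation. We also use clipping around a rough private estimate~\cite{kv}, and we bound a likelihood ratio by stopping a random walk, as in Wald's test~\cite{wald}.

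\section{Asynchronous ML Training under an Arbitrary Schedule}
Owner $i\in\mathcal N=\{1,\dots,N\}$ holds a dataset $\mathcal D_i$ of $n_i$ records, and $n=\sum_in_i$. The sizes and budgets are public. Models lie in $\Theta=\{\theta\in\mathbb R^p:\|\theta\|_\infty\le\theta_{\max}\}$. The fitness for a set $S\subseteq\mathcal N$ of owners is
\[
f_S(\theta)=g(\theta)+\frac1n\sum_{i\in S}\sum_{z\in\mathcal D_i}\ell(\theta;z),
\]
so $f_{\mathcal N}$ is the fitness of~\cite{fwsk}. Unmarked norms are Euclidean.

At the start, and after each delivery, the learner may query any owners that have no response pending. It makes at most $T$ queries in all. A queried owner uses fresh randomness to draw a response, whose law depends on its dataset, the query, and its own earlier exchanges. The response is \emph{pending} until it is delivered. The \emph{scheduler} knows the datasets and all messages produced so far, including the pending ones. At each step, it delivers one pending response or calls the deadline. At the deadline, the learner outputs a model $\hat\theta\in\Theta$ and the set $S$ of owners that the model represents. It may leave an owner out of $S$ only if that owner has a response pending.

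\begin{definition}[Differential Privacy]
The policy of owner $i$ is $\epsilon_i$-DP if, under every rule for choosing queries from earlier responses, replacing one record of $\mathcal D_i$ changes the probability of any set of transcripts by a factor of at most $e^{\epsilon_i}$. It is \emph{budget-splitting} if each response is $\eta$-DP given the past, for some $\eta$ determined by the query and the earlier exchanges, and these numbers always sum to at most $\epsilon_i$.
\end{definition}

The policy in~\cite{fwsk} is budget-splitting, with $\eta=\epsilon_i/T$. Privacy is a property of the policy alone. The scheduler's knowledge of the data serves only to make the following measure a worst case.

\begin{definition}[Cost of Privacy]
The cost of privacy of a protocol is
\[
\CoP=\sup\ \E\Big\{f_S(\hat\theta)-\min_{\Theta}f_S\Big\},
\]
where the supremum is over all schedulers and all datasets of the given sizes.
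\end{definition}

Without privacy, this cost is zero: each owner sends its dataset, and $S$ consists of those that arrive.

\begin{assumption}\label{as:convex}
The regularizer $g$ is continuous and $\sigma$-strongly convex, and $\ell(\cdot;z)$ is convex for all $z$.
\end{assumption}

\begin{assumption}\label{as:expand}
Up to a term that does not depend on $\theta$, the loss has a finite or countable expansion
\[
\ell(\theta;z)=\sum_j\lambda_j^2\phi_j(z)\psi_j(\theta).
\]
Here $1=\lambda_1\ge\lambda_2\ge\dots>0$, $d:=\sum_j\lambda_j<\infty$, $\|\phi(z)\|\le1/2$, and $\|\psi(\theta)-\psi(\theta')\|\le\Xi\|\theta-\theta'\|$.
\end{assumption}

Section~\ref{sec:examples} shows that every sufficiently smooth loss satisfies Assumption~\ref{as:expand}. We describe the protocol for a finite expansion. An infinite one is truncated, as explained in Appendix~\ref{app:upper}. Put $\Lambda=\mathrm{diag}(\lambda_j)$ and $s_i=\Lambda\sum_{z\in\mathcal D_i}\phi(z)$. The learner needs to estimate $\sum_{i\in S}\Lambda s_i$. An \emph{anchor with budget $\eta$} is the rough estimate
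\begin{equation}\label{eq:anchor}
a=s_i+\eta^{-1}\big(\sqrt{d\lambda_j}\,w_j\big)_j,\qquad\text{for which}\quad\E\|a-s_i\|^2=2d^2/\eta^2,
\end{equation}
where the $w_j$ are fresh independent Laplace variables of scale one.

For each owner, the learner keeps a weight $W_i\in[0,1]$ and an estimate $Y_i$ of $W_i\Lambda s_i$. We arrange for $Y_i-W_i\Lambda s_i$ to be a martingale. The scheduler can then bias it only through the one step that it has seen and withheld, so the steps should be small. They are produced by a stopped random walk, whose privacy loss is controlled by its displacement and total drift.

Such a walk can carry only a bounded vector, so the owner clips the residual between $s_i$ and an anchor. Clipping would create an error that the scheduler could select for. The owner therefore also transmits the \emph{clipping factor}, and the weight drifts upward in proportion to it. This keeps the martingale exact but makes the weight random. To keep it in $[0,1]$, we start it near zero and try to double it in successive stages. Algorithm~\ref{alg} gives the details. Each ``send'' is one response, and the learner queries the owner at the start and after each of its deliveries until $W_i=1$.

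\begin{algorithm}[ht]
\caption{Exchange with one data owner (index $i$ omitted).}\label{alg}
\begin{algorithmic}[1]
\REQUIRE budget $\epsilon$, integer $J\ge0$; set $K=2\lceil\sqrt d\,\rceil J^2$, $W=0$, $Y=0$
\STATE Owner: send an anchor $a_0$ with budget $\epsilon/4$
\STATE Learner: $W\gets2^{-J}$, $Y\gets2^{-J}\Lambda a_0$
\FOR{stages $t=1-J,\dots,J-1$, as long as $W<1$}
\STATE Set $r=1+|t|$, $\delta=r^2/K$, $m=150dr^4/\epsilon$, $k_t=\lceil2K/\delta\rceil$, $\gamma=\min\{W,1-W\}$, $X=0$, $Z=0$
\STATE Owner: send an anchor $a$ with budget $\epsilon/(10r^2)$
\STATE Owner: compute $u=s-a$, $\chi=\min\{1,m/\|u\|\}$, $q=\chi u/m$
\REPEAT
\STATE Owner: send independent signs $\xi,\zeta_1,\zeta_2,\ldots\in\{-1,1\}$ with $\E\xi=\delta\chi$ and $\E\zeta_j=\delta\sqrt{d\lambda_j}\,q_j$
\STATE Set $v=(\sqrt{\lambda_j/d}\,\zeta_j)_j$, $X\gets X+\xi$, $Z\gets Z+v$
\STATE Learner: $W\gets W+\gamma\xi/K$, $Y\gets Y+(\gamma/K)(\xi\Lambda a+mv)$
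\UNTIL{$X\in\{-K/2,K\}$, or $\|Z\|>3K$, or $k_t$ steps have been made}
\ENDFOR
\IF{$W<1$}
\STATE Owner: send a closing anchor $a$ with budget $\epsilon/4$
\STATE Learner: $Y\gets Y+(1-W)\Lambda a$, $W\gets1$
\ENDIF
\end{algorithmic}
\end{algorithm}

At the deadline, the learner puts each owner in $S$ independently with probability $W_i$. An owner with no response pending has $W_i=1$ and is always included. The learner outputs
\begin{equation}\label{eq:output}
\hat\theta\in\argmin_{\theta\in\Theta}\ g(\theta)+\frac1n\langle\hat Y,\psi(\theta)\rangle,\qquad
\hat Y=\sum_i\big[Y_i+(\mathbf 1_{i\in S}-W_i)\Lambda a_{i,0}\big],
\end{equation}
where an owner that was never heard contributes zero. Stricter owners are given more exchanges:
\begin{equation}\label{eq:J}
A=\sum_i\epsilon_i^{-2/3},\qquad J_i=\Bigg\lfloor\bigg(\frac{T\epsilon_i^{-2/3}}{256\,dA}\bigg)^{1/4}\Bigg\rfloor.
\end{equation}

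\begin{theorem}\label{thm:dp}
The policy of owner $i$ in Algorithm~\ref{alg} is $\epsilon_i$-DP. If $T\ge2N$ and the $J_i$ are given by~\eqref{eq:J}, the learner never makes more than $T$ queries.
\end{theorem}
\begin{proof}See Appendix~\ref{app:dp}.\end{proof}

\section{Performance of Private ML Models}
Below, $c_1,c_2>0$ are universal constants.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:convex} and~\ref{as:expand}, for all $T\ge2N$, Algorithm~\ref{alg} with~\eqref{eq:output} and~\eqref{eq:J} satisfies
\begin{equation}\label{eq:upper}
\CoP\le\frac{c_1\Xi^2d^2}{\sigma n^2}\Bigg[\sum_i\frac1{\epsilon_i^2}+\frac dT\Bigg(\sum_i\frac1{\epsilon_i^{2/3}}\Bigg)^3\Bigg].
\end{equation}
For the full fitness, $\E\{f_{\mathcal N}(\hat\theta)\}-\min_\Theta f_{\mathcal N}$ is at most twice this bound plus $(\Xi^2/\sigma)\,\E\{(\sum_{i\notin S}n_i/n)^2\}$. With all $J_i=0$ instead, the policies are budget-splitting and $\CoP\le c_1\Xi^2d^2(\sum_i1/\epsilon_i)^2/(\sigma n^2)$.
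\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The extra term for the full fitness accounts for the missing records, and it carries no factor of $1/\epsilon_i$. For the converse, the data must be able to move the best model.

\begin{assumption}\label{as:nondeg}
The functions $g$ and $\ell(\cdot;z)$ are differentiable. Every $f_S$ has an $L$-Lipschitz gradient and its minimizer is interior to $\Theta$. There are records $z_0,z_1$ with $\|\nabla\ell(\theta;z_1)-\nabla\ell(\theta;z_0)\|\ge\Xi_0>0$ for all $\theta\in\Theta$.
\end{assumption}

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:convex} and~\ref{as:nondeg} hold, and let $1/n_i\le\epsilon_i\le1$ for all $i$. Consider any learner and any $\epsilon_i$-DP policies.
\begin{enumerate}
\item[(a)] If $T\ge2N$, then
\[
\CoP\ge\frac{c_2\sigma\Xi_0^2}{L^2n^2}\Bigg[\sum_i\frac1{\epsilon_i^2}+\frac1T\Bigg(\sum_i\frac1{\epsilon_i^{2/3}}\Bigg)^3\Bigg].
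\]
\item[(b)] Suppose that the policies are budget-splitting. For every $T$ and every $\tau\in(0,1]$, there are datasets and a scheduler such that each owner has a response withheld with probability at most $\tau$, and
\[
\E\Big\{f_S(\hat\theta)-\min_\Theta f_S\Big\}\ge\frac{c_2\sigma\Xi_0^2}{L^2n^2}\,\tau^2\Bigg(\sum_i\frac1{\epsilon_i}\Bigg)^2.
\]
\end{enumerate}
Both parts hold even if the learner is told at once whenever a response is withheld.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For a fixed learning problem, Theorems~\ref{thm:upper} and~\ref{thm:lower} match. The optimal cost has order~\eqref{eq:main}, and the optimal cost of budget-splitting protocols has order $n^{-2}(\sum_i1/\epsilon_i)^2$. Among horizons $T\ge2N$, the order~\eqref{eq:squares} is attainable exactly when $T=\Omega(T^*)$, where
\[
T^*=\frac{(\sum_i\epsilon_i^{-2/3})^3}{\sum_i\epsilon_i^{-2}}.
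\]
By H\"older's inequality, $T^*\le N^2$, with equality for equal budgets.

\section{Examples}\label{sec:examples}
This section applies the bounds to common learning problems. We report no experiments.

\subsection{Regression and Other Smooth Losses}
Take bounded records, $g(\theta)=\sigma\|\theta\|^2/2$, and a large enough $\theta_{\max}$. A linear loss satisfies Assumption~\ref{as:expand} with $\lambda_j=1$ and $d=p$. For one owner, the first term of~\eqref{eq:upper} then has the order $p^2/(n\epsilon)^2$ of the lower bound in~\cite{bst}. Least squares, the loss in the experiments of~\cite{fwsk}, satisfies it with $d=p(p+3)/2$. Logistic regression is covered by the following statement.

\begin{proposition}\label{prop:smooth}
Assumption~\ref{as:expand} holds if $\ell(\cdot;z)$ and its derivatives up to order $3p+3$ are continuous and bounded, uniformly in $z$, on a fixed neighbourhood of $\Theta$.
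\end{proposition}
\begin{proof}See Appendix~\ref{app:smooth}.\end{proof}

Both regressions also satisfy Assumption~\ref{as:nondeg}: take two records with the same non-zero input and different outputs.

\subsection{Equal Privacy Budgets}
Let $\epsilon_i=\epsilon$ for all $i$. If the schedule is independent of the responses, one anchor per owner gives cost $O(N/(n\epsilon)^2)$. Under arbitrary schedules, the best budget-splitting protocol has cost $\Theta(N^2/(n\epsilon)^2)$, while the best protocol has cost
\[
\Theta\bigg(\frac{N}{n^2\epsilon^2}\Big(1+\frac{N^2}T\Big)\bigg).
\]
Few dropouts are needed to open this gap. By Theorem~\ref{thm:lower}(b), budget splitting loses more than a constant factor as soon as $\tau\sqrt N\to\infty$.

\section{Conclusions and Future Research}
We determined how the cost of privacy depends on the budgets, the amount of data, and the horizon when delivery can depend on the noise. Three questions remain. First, our bounds do not match in their dependence on the dimension and the conditioning of the loss. Second, the upper bound does not cover non-smooth losses. Third, the constants in our analysis are large and the objective in~\eqref{eq:output} need not be convex, so a practical version of the protocol requires further work.

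\appendices

\section{Proof of Theorem~\ref{thm:dp}}\label{app:dp}
Fix an owner. In every stage, $r\le J$ and $K\ge2$ is even. Hence
\begin{equation}\label{eq:facts}
\delta\le\frac1{2\sqrt d},\qquad k_t\le\frac{3K^2}{r^2},\qquad k_t\delta\le\frac{9K}4.
\end{equation}
Since $\chi\le1$ and $\|q\|\le1$, all signs have means in $[-1/2,1/2]$. Also, $\|v\|=1$ and $\sum_{t\in\mathbb Z}(1+|t|)^{-2}<2.3$.

Replacing one record changes $s$ by $\Lambda\Delta$, where $\|\Delta\|\le1$. By Cauchy--Schwarz, the log-density of an anchor with budget $\eta$ changes by at most $\eta\sum_j\sqrt{\lambda_j/d}\,|\Delta_j|\le\eta$.

Now fix a stage and its anchor, and write $\mu_j=\delta\sqrt{d\lambda_j}\,q_j$. The stopping rule reads only the signs. Up to a term free of the data, the log-probability of a complete string of $k$ steps is therefore
\[
\mathcal L(\chi,q)=\sum_{l=1}^k\Big[\log(1+\xi_l\delta\chi)+\sum_j\log(1+\zeta_{l,j}\mu_j)\Big].
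\]
For $\zeta=\pm1$, we have $\zeta/(1+\zeta\mu)=(\zeta-\mu)/(1-\mu^2)$. With $X$ and $Z$ at their final values, this gives
\[
\frac{\partial\mathcal L}{\partial\chi}=\delta\,\frac{X-k\delta\chi}{1-\delta^2\chi^2},\qquad
\frac{\partial\mathcal L}{\partial q_j}=\delta d\,\frac{Z_j-k\delta\lambda_jq_j}{1-\mu_j^2}.
\]
The stopping rule ensures $|X|\le K$ and $\|Z\|\le3K+1\le7K/2$. Using~\eqref{eq:facts} and $\delta K=r^2$, we obtain $|\partial_\chi\mathcal L|\le5r^2$ and $\|\nabla_q\mathcal L\|\le8dr^2$ on the convex set $\{0\le\chi\le1,\ \|q\|\le1\}$.

Both $\chi$ and $q$ are $(1/m)$-Lipschitz in $u$, the latter because $mq$ is the projection of $u$ onto a ball. One record moves $u$ by at most one. It therefore changes $\mathcal L$ by at most $13dr^2/m\le\epsilon/(10r^2)$.

Whether a stage takes place is determined by earlier responses. The log-density of the complete transcript thus changes by at most
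\[
\frac\epsilon4+\frac\epsilon4+\sum_t\frac{2\epsilon}{10(1+|t|)^2}<\epsilon.
\]
An interrupted transcript is a post-processing of the complete one, so the policy is $\epsilon$-DP.

If $J=0$, there is one response. If $J\ge1$, there are at most $2J+1\le K^2$ anchors and $\sum_tk_t\le7K^2$ other responses, and $8K^2\le128dJ^4$. By~\eqref{eq:J}, the total is at most $\sum_i(1+128dJ_i^4)\le N+T/2\le T$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The letter $C$ denotes universal constants. We first study one owner without interruption.

\begin{lemma}\label{lem:mart}
In Algorithm~\ref{alg}, $W$ stays in $[0,1]$. Let $M_k$ be the value of $Y-W\Lambda s$ after $k$ responses, held constant after the last. Then $M$ is a martingale with $M_0=0$, and its increments satisfy
\[
\E\sum_k\|\Delta M_k\|^2\le\frac{Cd^2}{\epsilon^2},\qquad
\E\max_k\|\Delta M_k\|^2\le\frac{Cd^2}{\epsilon^2(1+J)^4}.
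\]
\end{lemma}

\begin{proof}
\emph{Weights.} If a stage begins at weight $w$, the weight during it is $w+\gamma X/K$ with $-K/2\le X\le K$. This lies between $w/2$ and $\min\{2w,1\}$. Call the stage a success if it ends with $X=K$, and a failure otherwise. A success ends at weight $\min\{2w,1\}$.

\emph{Martingale property.} The first and closing anchors give the increments $2^{-J}\Lambda(a_0-s)$ and $(1-W)\Lambda(a-s)$, which are conditionally centred. The other anchors give zero. A step of the walk gives
\begin{equation}\label{eq:step}
\Delta M=\frac\gamma K(mv-\xi\Lambda u).
\end{equation}
Given the past, $\E v=\delta\Lambda q=\delta\chi\Lambda u/m$ and $\E\xi=\delta\chi$. So~\eqref{eq:step} is centred, whether or not $u$ was clipped.

\emph{Failures.} Condition on the history before stage $t$. By~\eqref{eq:anchor}, $\E\|u\|^2=200d^2r^4/\epsilon^2\le m^2/r^2$. Hence $\chi=1$ except with probability at most $1/r^2$.

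Given such an anchor, extend the independent signs to $k_t$ steps. By Kolmogorov's inequality and~\eqref{eq:facts}, each of
\[
\max_{k\le k_t}|X_k-k\delta|\ge K/2,\qquad\max_{k\le k_t}\|Z_k-k\delta\Lambda q\|\ge K/2
\]
has probability at most $4k_t/K^2\le12/r^2$. If neither occurs, then $X_k>-K/2$ and $\|Z_k\|<3K$ throughout, while $X_{k_t}>K$. The stage then succeeds.

Thus stage $t$ fails with conditional probability at most $25/r^2$. The total number $F$ of failures satisfies
\[
\E e^F\le\prod_{t\in\mathbb Z}\Big(1+\frac{25(e-1)}{(1+|t|)^2}\Big)\le C.
\]

\emph{Sizes of the stages.} Let $\gamma_t$ be the value of $\gamma$ in stage $t$, or zero if that stage does not take place. Stage $t$ is preceded by $J+t-1$ stages. For $t\le0$, this gives $\gamma_t\le2^{t-1}$.

For $t\ge1$, if stage $t$ takes place, its initial weight satisfies $1>W\ge2^{t-1-2F}$, and so $2F\ge t$. The same holds for the closing anchor, with $t=J$. By Markov's inequality,
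\[
\E\gamma_t^2\le Ce^{-|t|/2},\qquad\Prob\{\text{the closing anchor is sent}\}\le Ce^{-J/2}.
\]

\emph{Increments.} Every increment in stage $t$ has norm at most $\gamma_t(m+\|u\|)/K$. The second moment of this bound is at most
\[
\frac{4m^2\,\E\gamma_t^2}{K^2}\le\frac{Cd^2}{\epsilon^2K^2}(1+|t|)^8e^{-|t|/2}.
\]
Summing over $t$ gives $Cd^2/(\epsilon K)^2$, and $K\ge(1+J)^2/2$ when $J\ge1$. Multiplying by $k_t\le3K^2$ before summing gives $Cd^2/\epsilon^2$. The first and closing anchors add at most $Cd^2e^{-J/2}/\epsilon^2$ to either estimate. Both claims follow.
\end{proof}

\emph{Combining the owners.} Fix the datasets, the scheduler, and the scheduler's coins. Draw independent complete transcripts for the owners, and reveal each response when it is produced. Let $P_i$ be the sum of the increments of owner $i$ over all responses \emph{produced} before the deadline, including a pending one.

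List the responses in order of production. Whether there is a next response, and who produces it, is determined by the earlier ones. The increments in this order are therefore martingale differences. Orthogonality and Lemma~\ref{lem:mart} give
\[
\E\Big\|\sum_iP_i\Big\|^2\le Cd^2\sum_i\epsilon_i^{-2}.
\]
At the deadline, $Y_i-W_i\Lambda s_i$ differs from $P_i$ by at most one increment. Let $G_i$ be the largest norm of an increment in the complete transcript of owner $i$. By Minkowski's inequality, $\E(\sum_iG_i)^2\le(\sum_i\sqrt{\E G_i^2})^2$.

The learner's error is
\[
\mathcal E:=\hat Y-\sum_{i\in S}\Lambda s_i=\sum_i(Y_i-W_i\Lambda s_i)+\sum_i(\mathbf 1_{i\in S}-W_i)\Lambda(a_{i,0}-s_i).
\]
Given everything before $S$ is drawn, the terms of the last sum are independent and centred. Their second moments sum to at most $\frac14\sum_i\E\|a_{i,0}-s_i\|^2=8d^2\sum_i\epsilon_i^{-2}$. Altogether,
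\begin{equation}\label{eq:err}
\E\|\mathcal E\|^2\le Cd^2\Bigg[\sum_i\frac1{\epsilon_i^2}+\Bigg(\sum_i\frac1{\epsilon_i(1+J_i)^2}\Bigg)^2\Bigg].
\end{equation}
The choice~\eqref{eq:J} gives $(1+J_i)^2\ge\epsilon_i^{-1/3}\sqrt{T/(256dA)}$, so the last square is at most $256dA^3/T$. If all $J_i=0$, the bracket is at most $2(\sum_i1/\epsilon_i)^2$.

\emph{From the error to the fitness.} The objective in~\eqref{eq:output} differs from $f_S$ by a function with Lipschitz constant $\Xi\|\mathcal E\|/n$. If $\theta_S$ minimizes $f_S$, strong convexity and the optimality of $\hat\theta$ give
\[
\frac\sigma2\|\hat\theta-\theta_S\|^2\le f_S(\hat\theta)-f_S(\theta_S)\le\frac{\Xi\|\mathcal E\|}n\|\hat\theta-\theta_S\|.
\]
Hence $f_S(\hat\theta)-f_S(\theta_S)\le2\Xi^2\|\mathcal E\|^2/(\sigma n^2)$. With~\eqref{eq:err}, this proves both bounds on $\CoP$. The same argument applies to $f_{\mathcal N}$, with $\|\mathcal E\|+\frac12\sum_{i\notin S}n_i$ in place of $\|\mathcal E\|$.

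If the expansion is infinite, keep its first $j_0$ terms, where $n\lambda_{j_0+1}^2\le1/\epsilon_1$. Run the protocol with the partial sum of the $\lambda_j$, which lies in $[1,d]$, in place of $d$. The omitted terms add at most $1/\epsilon_1$ to $\|\mathcal E\|$, which changes only the constant in~\eqref{eq:err}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We construct worlds that look exactly alike to the learner, although their data are biased in opposite directions.

Let $h_i=\lfloor1/\epsilon_i\rfloor$, so that $1/(2\epsilon_i)\le h_i\le1/\epsilon_i\le n_i$. Given a bit $b_i$, owner $i$ holds $h_ib_i$ copies of $z_1$, and its other records equal $z_0$. For a given $S$, the fitness depends on the data only through $H=\sum_{i\in S}h_ib_i$.

\emph{Reduction to counting.} Write this fitness as $f_{S,H}$ and its minimizer as $\theta_{S,H}$. Both gradients vanish at their own minimizers, so Assumption~\ref{as:nondeg} gives
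\[
\frac{\Xi_0|H-H'|}n\le\|\nabla f_{S,H}(\theta_{S,H'})\|\le L\|\theta_{S,H}-\theta_{S,H'}\|.
\]
Let $\hat H$ be a possible count whose minimizer is nearest to $\hat\theta$. Then $\|\theta_{S,\hat H}-\theta_{S,H}\|\le2\|\hat\theta-\theta_{S,H}\|$. By strong convexity,
\begin{equation}\label{eq:reduce}
f_S(\hat\theta)-\min_\Theta f_S\ge\frac{\sigma\Xi_0^2}{8L^2n^2}(\hat H-H)^2.
\end{equation}
It suffices to bound $\E(\hat H-H)^2$ from below for random bits, since some fixed choice of bits is at least as costly as the average.

\emph{The schedulers.} Fix numbers $\beta_i\in[0,1/8]$. In world $\omega\in\{-1,0,1\}$, the bits are independent with $\Prob_\omega\{b_i=1\}=1/2+\omega\beta_i$. The scheduler inspects responses in the order of their queries, and either delivers each one or withholds it for good. It calls the deadline when no uninspected response remains. We may regard a response as drawn when it is inspected. Call an owner \emph{stalled} if one of its responses is withheld. All other owners belong to $S$.

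For an owner that is not stalled, define $\pi$ by letting $\pi/(1-\pi)$ be the likelihood ratio of its delivered responses under its policy, for $b_i=1$ against $b_i=0$. Let $\pi'$ be the same quantity with the inspected response $y$ included. Until the owner is stalled, its queries depend on $b_i$ only through its responses. Group privacy and $h_i\epsilon_i\le1$ thus put both likelihood ratios in $[1/e,e]$ almost surely. In particular, $\pi,\pi'\in[1/4,3/4]$.

Omit the index $i$. For $x\in[0,1]$, let $Q_x(1)=x$ and $Q_x(0)=1-x$. Define
\[
\rho_\pi(b)=\frac{Q_{\pi+\omega\beta}(b)}{Q_\pi(b)},\qquad\kappa=\exp(-32\beta|\pi'-\pi|).
\]
The scheduler of world $\omega$ delivers the response with probability
\begin{equation}\label{eq:deliver}
\kappa\,\rho_{\pi'}(b)/\rho_\pi(b).
\end{equation}
On $[1/4,3/4]$, we have $|\partial_\pi\log\rho_\pi(b)|\le\beta/(Q_\pi(b)Q_{\pi+\omega\beta}(b))\le32\beta$. Hence~\eqref{eq:deliver} lies in $[\kappa^2,1]$.

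The learner's \emph{view} consists of its coins, its queries, the delivered responses, and a notice of each withholding.

\begin{lemma}\label{lem:worlds}
The view has the same law in all three worlds. Given the view, the bits are independent and $\Prob_\omega\{b_i=1\mid\text{view}\}=\pi_i+\omega\beta_i$, where $\pi_i\in[1/4,3/4]$ is a function of the view that does not depend on $\omega$. For an owner that is not stalled, $\pi_i$ is the quantity defined above.
\end{lemma}

\begin{proof}
We use induction on the number of inspections. The claim holds initially, with $\pi_i=1/2$. Condition on the current view. Let $P_b$ be the law of the next response when its owner has bit $b$, and let $\bar P=\pi P_1+(1-\pi)P_0$. Bayes' rule gives
\[
Q_\pi(b)P_b(\mathrm dy)=Q_{\pi'}(b)\bar P(\mathrm dy),\qquad\int\pi'\,\mathrm d\bar P=\pi.
\]
In world $\omega$, the probability that the bit is $b$ and that $y$ is drawn and delivered is
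\[
Q_{\pi+\omega\beta}(b)\,P_b(\mathrm dy)\,\kappa\,\frac{\rho_{\pi'}(b)}{\rho_\pi(b)}
=Q_{\pi'+\omega\beta}(b)\,\kappa\,\bar P(\mathrm dy).
\]
Since $Q_x(b)$ is affine in $x$, the probability that the bit is $b$ and the response is withheld is
\[
Q_{\pi+\omega\beta}(b)-\int Q_{\pi'+\omega\beta}(b)\,\kappa\,\mathrm d\bar P
=\int Q_{\pi'+\omega\beta}(b)\,(1-\kappa)\,\mathrm d\bar P.
\]
Summing either expression over $b$ removes $\omega$. The next observation therefore has the same law in all worlds.

After a delivery, the conditional mean of the bit is $\pi'+\omega\beta$. After a withholding, it is $\bar\pi+\omega\beta$, where $\bar\pi$ is the average of $\pi'$ with weights $(1-\kappa)\,\mathrm d\bar P$. The observation involves no other bit, so independence and the other conditional means are preserved.
\end{proof}

Put $B=\sum_{i\in S}h_i\beta_i$. The quantities $S$, $B$, and $\hat H$ are functions of the view. By Lemma~\ref{lem:worlds}, the conditional means of $H$ in worlds $1$ and $-1$ differ by $2B$. Consequently,
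\begin{equation}\label{eq:two}
\tfrac12\E_1(\hat H-H)^2+\tfrac12\E_{-1}(\hat H-H)^2\ge\E_0B^2\ge(\E_0B)^2.
\end{equation}

\emph{The probability of stalling.} Let $R_i$ be the number of inspected responses of owner $i$, and let $V_i$ be the sum of $|\pi'-\pi|$ over them. In world $0$, the successive values of $\pi'$, frozen after a withholding, form a martingale that starts at $1/2$ and stays in $[1/4,3/4]$. Its squared increments have expected sum at most $1/16$. Since $1-\kappa\le32\beta_i|\pi'-\pi|$, Cauchy--Schwarz gives
\begin{equation}\label{eq:stall}
\Prob_0\{i\text{ is stalled}\}\le32\beta_i\,\E_0V_i\le8\beta_i\sqrt{\E_0R_i}.
\end{equation}

\emph{Part (a).} First take all $\beta_i=0$. Nothing is withheld, so $S=\mathcal N$. By Lemma~\ref{lem:worlds}, the conditional variance of $H$ is at least $\frac3{16}\sum_ih_i^2$. Hence
\begin{equation}\label{eq:first}
\E(\hat H-H)^2\ge\frac3{64}\sum_i\epsilon_i^{-2}.
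\end{equation}

Next, let $\alpha_i=\epsilon_i^{-2/3}$, $A=\sum_i\alpha_i$, and $I=\{i:\alpha_i\ge A/T\}$. The owners outside $I$ contribute at most $NA/T\le A/2$ to $A$. Take $\beta_i=\frac1{32}\sqrt{A/(T\alpha_i)}\le\frac1{32}$ for $i\in I$, and $\beta_i=0$ otherwise. By~\eqref{eq:stall}, Cauchy--Schwarz, and $\sum_iR_i\le T$,
\[
\E_0\sum_{i\in I\setminus S}\alpha_i\le\frac14\sqrt{\frac AT}\sum_i\sqrt{\alpha_i\,\E_0R_i}\le\frac A4.
\]
Thus $\E_0\sum_{i\in I\cap S}\alpha_i\ge A/4$. For $i\in I$, the bound $h_i\ge\alpha_i^{3/2}/2$ gives $h_i\beta_i\ge\alpha_i\sqrt{A/T}/64$. Therefore
\[
\E_0B\ge\frac{A^{3/2}}{256\sqrt T}.
\]
Insert this in~\eqref{eq:two}, take the larger of the result and~\eqref{eq:first}, and apply~\eqref{eq:reduce}.

\emph{Part (b).} An $\eta$-DP response changes $\log(\pi/(1-\pi))$ by at most $h_i\eta$, and so changes $\pi$ by at most $h_i\eta/4$. For a budget-splitting policy, it follows that $V_i\le1/4$ almost surely.

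Take $\beta_i=\tau/16$. By~\eqref{eq:deliver}, a response is withheld with probability at most $1-\kappa^2\le64\beta_i|\pi'-\pi|$. In every world and for every fixed choice of bits, each owner is thus stalled with probability at most $16\beta_i=\tau$. In world $0$, the first inequality in~\eqref{eq:stall} bounds this probability by $\tau/2\le1/2$. Hence
\[
\E_0B\ge\frac12\sum_ih_i\beta_i\ge\frac\tau{64}\sum_i\frac1{\epsilon_i}.
\]
Inequalities~\eqref{eq:two} and~\eqref{eq:reduce} complete the proof. \qed

\section{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}
Multiply $\ell(\cdot;z)$ by a fixed smooth cutoff that equals one on $\Theta$ and has compact support in the given neighbourhood. Regard the product as a periodic function on a larger cube. Let $c_\nu(z)$, $\nu\in\mathbb Z^p$, be its coefficients in the real trigonometric basis $(e_\nu)$.

Put $\lambda_\nu=(1+\|\nu\|)^{-(p+1)}$. These numbers are summable, and the largest is one. By Parseval's identity and the bounds on the derivatives, there is $\Gamma>0$ with $\sum_\nu\lambda_\nu^{-6}c_\nu(z)^2\le\Gamma^2$ for all $z$. In particular, the Fourier series converges absolutely. Set
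\[
\phi_\nu(z)=\frac{c_\nu(z)}{2\Gamma\lambda_\nu^3},\qquad\psi_\nu(\theta)=2\Gamma\lambda_\nu e_\nu(\theta).
\]
Then $\|\phi(z)\|\le1/2$ and $\ell=\sum_\nu\lambda_\nu^2\phi_\nu\psi_\nu$ on $\Theta$. Each $e_\nu$ has Lipschitz constant $O(\|\nu\|)$, and $\sum_\nu\lambda_\nu^2\|\nu\|^2\le\sum_\nu(1+\|\nu\|)^{-2p}<\infty$, so $\psi$ is Lipschitz. Listing the indices in order of decreasing $\lambda_\nu$ gives Assumption~\ref{as:expand}. \qed

\end{document}
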